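# History-Independent Dynamic Submodular Maximization with Subpolynomial Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fully dynamic submodular maximization under a cardinality constraint $k$ when deleted elements must be forgotten exactly: at each time, the distribution of the algorithm's entire state may depend only on the elements then present. The known algorithms with this property have query complexity at least linear in $k$. For monotone objectives on at most $n$ active elements, every $k$, and every fixed $\epsilon>0$, we give such an algorithm with expected approximation ratio $1/2-\epsilon$ and $n^{o(1)}$ expected value queries for each update, against an oblivious adversary. The ratio is optimal at this cost, even without the forgetting requirement. The algorithm also handles non-monotone objectives $f-c$, with $f$ monotone submodular and $c$ a nonnegative linear cost. There its expected value is at least $(0.381-\epsilon)f(O)-c(O)$ for every feasible set $O$.

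## 1. Introduction

Summaries, recommendation lists and training subsets are often chosen by maximizing a submodular function over data that keeps changing. Some changes are requests to be forgotten (Mirzasoleiman et al., 2017). Dropping an item from the solution does not honor such a request, because the item has influenced which other items were kept. *Exact unlearning* (Cao & Yang, 2015; Ginart et al., 2019) demands that the system be distributed as if the item had never been there. For data structures, this is weak *history independence* (Naor & Teague, 2001).

We study this requirement in the *fully dynamic setting*. Elements are inserted and deleted, the algorithm maintains a valuable set of at most $k$ active elements, and its cost is the number of oracle queries per update.

Existing algorithms offer either speed or history independence. Those with polylogarithmic update time (Lattanzi et al., 2020; Banihashem et al., 2023) postpone repairs until many updates have accumulated, so their state reflects the past. The leveled structure of Banihashem et al. (2024) repairs itself at once. Banihashem et al. (2026a) recently extended it to non-monotone objectives, with ratio $0.277$. It maintains a *uniform invariant*: each level selects a uniformly random element among its candidates. That invariant is used there to bound the update time, but it also determines the law of all levels from the active set alone. The structure is therefore history independent.

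Its cost is at least linear in $k$. A level with $r$ candidates is rebuilt with probability $1/r$ using about $r$ queries, and there can be $k$ or more levels. To our knowledge, the best history-independent bound, even for monotone objectives, is the $O(\epsilon^{-1}k\log^2k)$ of Banihashem et al. (2024). Is a polynomial dependence on $k$ the price of forgetting?

We show that for monotone objectives it is not. For fixed $\epsilon$ and at most $n$ active elements, we maintain a $(1/2-\epsilon)$-approximation in expectation, with exact history independence, using
$$n^{O(\log\log\log n/\log\log n)}=n^{o(1)}$$
expected queries for each update. Chen & Peng (2022) proved that ratio $1/2+\epsilon$ requires $n^{\Omega_\epsilon(1)}/k^3$ amortized queries once $k$ exceeds a constant. Thus, at subpolynomial cost, history independence does not lower the achievable ratio. The same algorithm applies to a monotone function minus a linear cost, a non-monotone class that Banihashem et al. (2026a) single out as an application.

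The algorithm has three ingredients.

1. It stores only random decisions about elements, and never the marginal values behind them. After an update, it samples the few decisions that must change without examining the rest.
2. A changed decision can change later ones. We limit this cascade by using $O(\log n/\log\log n)$ levels, each of which amplifies it by only $O_\epsilon(\log\log n)$.
3. One very valuable element could alter $k$ decisions at once. A preliminary *masking* process delays such elements, and a conservation identity shows that this process is itself stable.

The adversary is oblivious, and history independence refers to a single inspection of the state. We count value queries, which may involve more than $k$ elements. The remaining work is polynomial in expectation, assuming exact real arithmetic and sampling. The bound is asymptotic, with large constants. General non-monotone functions are not covered.

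### 1.1. Related Work

Dynamic submodular maximization began with Lattanzi et al. (2020) and Monemizadeh (2020). Polylogarithmic amortized bounds now extend to matroids (Banihashem et al., 2026b). Another line of work limits how much the solution changes per update (Dütting et al., 2026; Wang & Cui, 2026; Aggarwal, 2026), without requiring history independence. McMeel & Yoshida (2020) study how much a static algorithm's output changes under a deletion, and note that dynamic algorithms can depend on the update order. Our cost measure is queries, and we make no claim about the number of output changes.

History-independent algorithms with small update cost are known for maximal independent sets (Censor-Hillel et al., 2016; Behnezhad et al., 2019). Ullah et al. (2021) obtain exact unlearning in convex optimization by coupling an old execution to a new one, as we do here.

We borrow several tools. Our thresholds are those of Badanidiyuru et al. (2014) and, in the presence of costs, Kazemi et al. (2021), who obtained the coefficient $0.381$ in streams. Adapting sampling rates by a large factor to save a $\log\log n$ factor in depth comes from distributed algorithms (Ghaffari, 2016; Bar-Yehuda et al., 2017). Sampling changes in marginal values by binary search comes from submodular minimization (Chakrabarty et al., 2017). Our coins are Bernoulli races in the spirit of Dughmi et al. (2017), and masking resembles serial cost sharing (Moulin & Shenker, 1992).

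### 1.2. Preliminaries

**Definition 1** (Submodular function). *Write $f(T\mid S)=f(S\cup T)-f(S)$. A function $f:2^V\to\mathbb R_{\ge0}$ is monotone submodular if $f(e\mid S)\ge f(e\mid T)\ge0$ for all $S\subseteq T\subseteq V$ and $e\in V$.*

Throughout, $f$ is monotone submodular. We assume $f(\emptyset)=0$, since restoring a nonnegative constant preserves our guarantees. Each element has a known cost $c_e\ge0$, and $c(S)=\sum_{e\in S}c_e$. The monotone problem is the case $c=0$.

**Definition 2** (Dynamic problem and query complexity). *A sequence of insertions and deletions is fixed in advance. After update $t$, the active set is $V_t$, and the algorithm reports $S_t\subseteq V_t$ with $|S_t|\le k$. A bound $n\ge k$ on all $|V_t|$ is known. The query complexity of update $t$ is the number of evaluations of $f$ it makes, all on subsets of $V_{t-1}\cup V_t$.*

**Definition 3** (History independence). *An algorithm is history independent if there are distributions $\mu_U$, for $U\subseteq V$, such that for every update sequence and every $t$, the state retained after update $t$, including $S_t$, has law $\mu_{V_t}$.*

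The state is kept in a canonical order, and scratch space is erased after each update.

## 2. Dynamic Algorithm

**Setting.** Let $\epsilon$ be a sufficiently small constant. By enlarging $n$, we may assume that it is large in terms of $\epsilon$. Put $\ell=\ln n$, $\lambda=(3+\sqrt5)/2$, and
$$R=\lceil\ell^{1/4}\rceil,\qquad \delta=\epsilon^2/R,\qquad p=\lceil\sqrt\ell\rceil,\qquad W=\ell^3,$$
$$K=\lceil36\epsilon^{-2}\ln\ell\rceil,\qquad L=\lceil2\ell/\ln R\rceil,\qquad I=L+3p .$$
Then $R^L\ge n^2$ and $I=O(\ell/\log\ell)$, so $I\le\ell$.

**Parallel Runs.** There is an independent run for each integer power $\tau$ of $1+\epsilon$. It has *budget* $\beta=k\tau$ and *prices* $\pi_e=\tau+\lambda c_e$, and it works on
$$Q_0=\{e\in V_t:\ \pi_e\le f(e)\le3\beta/\epsilon\}.$$
An element belongs to $O(\epsilon^{-1}\log(k/\epsilon))$ runs. Runs with $Q_0=\emptyset$ are not stored. Each run offers a candidate, and we report the set that maximizes $f-c$ among the candidates and $\emptyset$, breaking ties by a fixed rule.

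From now on, fix a run. Write $\pi(S)=\sum_{e\in S}\pi_e$, and call $\hat f(e\mid S)=f(e\mid S)/\pi_e$ the *density* of $e$. All densities are at most $n^2$, and $f(Q_0)\le n^2\beta$.

**Fractional Solutions.** For a vector $x$ with entries in $[0,\infty]$, let $P(x)$ contain each $e$ independently with probability $1-\exp(-x_e/\pi_e)$. Write $|x|$ for the $\ell_1$ norm, and $[H]$ for the vector that is $\infty$ on $H$ and $0$ elsewhere. For finite $y\ge0$, define
$$F(x)=\mathbb E f(P(x)),\qquad g_e(x)=\mathbb E\hat f(e\mid P(x)),\qquad m_e(x,y)=\int_0^1g_e(x+ty)\,dt .$$
The derivative $g_e=\partial F/\partial x_e$ is nonnegative and nonincreasing in $x$. Hence $m_e$ is nonincreasing in both arguments, and
$$g_e(x+y)\le m_e(x,y)\le g_e(x),\qquad \sum_ey_em_e(x,y)=F(x+y)-F(x).\tag{1}$$
The set $P(x+v)$ is distributed as the union of independent copies of $P(x)$ and $P(v)$. Monotonicity and submodularity therefore give
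$$F(\bar x+v)-F(x+v)\le F(\bar x)-F(x)\qquad\text{for }x\le\bar x,\ v\ge0.\tag{2}$$

A *coin with odds $a:b$* shows heads with probability $a/(a+b)$. Our odds involve the quantities $m_e$. Lemma 11 tosses such coins exactly without computing their odds.

**Structure of Levels.** There are $I$ levels. Level $i$ has parameters
$$q_i=\frac{\beta R^{i-1}}{n\ell},\qquad u_i=\frac{16\beta R^i}{n}=16R\ell\,q_i .$$
It splits $Q_{i-1}$ into a *released* set $A_i$ and a *delayed* set $Q_i$. It also produces a *mask* $H_i$, given which the released elements have density at most $W$ with high probability.

Algorithm 1 performs the split. It samples elements into the mask at a slowly increasing rate. Each element is delayed with probability roughly proportional to its expected contribution to the mask's value.

---
**Algorithm 1** MASK$(Q,u)$

1. Set $H\gets\emptyset$, $A\gets Q$, $J\gets\lceil2\log_2n\rceil$, and $w_j\gets2^{J-j}W$ for $0\le j\le J$.
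2. For each stage $j=1,\dots,J$, set $s\gets u/(\ell^3w_{j-1})$ and repeat the following *step* $\lceil100\ell^4\rceil$ times:
   - Set $y\gets s\mathbf 1_A$.
   - Each $e\in A$ tosses a coin with odds $\big(\ell^{-6}u/s+m_e([H],y)\big):(u/s)$.
   - Add an independent sample $P(y)$ to $H$.
   - Remove from $A$ the elements that tossed heads.
3. Return $(H,\ A,\ Q\setminus A)$.
---

**Construction of Levels.** A released element has a *rate* $y_e$. It is tested on whether its density remains above roughly $1$ when all elements are sampled at their rates. If it passes, its rate is added to the solution $z$ and then multiplied by $R$. If it fails, its rate is halved.

---
**Algorithm 2** CONSTRUCT$(Q_0)$

1. Draw independent bits $\xi_1,\dots,\xi_I$, each equal to $1$ with probability $\delta$.
2. For $i=1,\dots,I$, set $(H_i,A_i,Q_i)\gets$ MASK$(Q_{i-1},u_i)$.
3. Set $z\gets0$ and $y\gets0$.
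4. For $i=1,\dots,I$, perform the following *step*:
   - Set $x\gets[H_1\cup\dots\cup H_i]+z$, and set $y_e\gets q_i$ for $e\in A_i$.
   - Each $e$ with $y_e>0$ tosses $K$ coins with odds $a_e:b_e$, where $a_e=\epsilon+m_e(x,y)$ and $b_e=1+\epsilon\,m_e(x,\delta y)$. It *passes* if more than $K/2$ show heads, and *fails* otherwise.
   - Set $v^i_e\gets y_e$ if $e$ passes or $\xi_i=1$, and $v^i_e\gets\delta y_e$ otherwise. Set $z\gets z+v^i$.
   - Set $y_e\gets Ry_e$ after a pass and $y_e\gets y_e/2$ after a failure. After the $p$-th failure of $e$, set $y_e\gets0$.
---

At level $i$, a released element with $r<p$ earlier failures has rate $q_i(2R)^{-r}$.

The *passing mass* of a level is the sum of $y_e$ over its passing elements. If the total over all levels is below $2\beta$, let $i^*=I$ and let $z^*$ be the final $z$. Otherwise, let $i^*$ be the level at which the total reaches $2\beta$, and let $z^*=v^1+\dots+v^{i^*}$, with the last term scaled down to make the total passing mass exactly $2\beta$.

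Let $H^*=\bigcup_iH_i$ and $k'=k-|H^*|$. If $k'\le0$, the candidate is $\emptyset$. Otherwise, put $\sigma=\sum_ez^*_e/\pi_e$ and $\theta=\min\{1,k'/\sigma\}$. The candidate is $H^*$ together with $k'$ independent draws. Each draw is $e$ with probability $\theta z^*_e/(\pi_ek')$, and is empty with the remaining probability.

The *record* of the run consists of $Q_0$, the bits $\xi_i$, the coin outcomes and the samples. We store only the record, the candidate and the candidate's value. All sets and vectors above can be recovered from the record without queries.

**Updates.** Insertions and deletions are treated alike. We convert the old record into a new one, step by step. Primes denote objects of the new record.

At a given step, write $x=[H]+z$ and $x'=[H']+z'$, where $z=z'=0$ in a step of MASK. Define the *joint state* by
$$\bar H=H\cup H',\qquad \bar z=\sum_{j<i}(v^j\vee v'^j),\qquad \bar x=[\bar H]+\bar z,\qquad \bar y=y\vee y',$$
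where $\vee$ is the coordinatewise maximum, and $\bar z=0$ in MASK. An element is *common* if $y_e=y'_e>0$.

---
**Algorithm 3** UPDATE

1. Form $Q'_0$. Keep the bits $\xi_i$, or draw them if the run is new.
2. For each step, in the order in which CONSTRUCT performs them:
   - Use Lemma 11(ii) to move the coins of the common elements from their odds at $(x,y)$ to their odds at $(\bar x,\bar y)$, and then to their odds at $(x',y')$. Each call treats one side of the odds and one coin per element.
   - In a step of MASK, let each common element keep its membership in the sample.
   - For every other $e$ with $y'_e>0$, make all random choices afresh.
3. Erase the old record. Draw and evaluate a new candidate.
---

## 3. Analysis

Our main result combines Theorems 8 and 14 with Lemma 15, after rescaling $\epsilon$.

**Theorem 4.** *Fix $\epsilon>0$, and let $f$ be monotone submodular. In the model of Definition 2, there is a history-independent algorithm whose expected query complexity for each update is $n^{O(\log\log\log n/\log\log n)}$, and which satisfies the following for every $t$ and every $O\subseteq V_t$ with $|O|\le k$.*

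*(a) If $c=0$, then $\mathbb Ef(S_t)\ge(\frac12-\epsilon)f(O)$.*

*(b) For all costs $c\ge0$, $\ \mathbb E[f(S_t)-c(S_t)]\ge(\frac{3-\sqrt5}2-\epsilon)f(O)-c(O)$.*

By Lemma 15, every record is distributed as a fresh execution of CONSTRUCT. The proof of that lemma uses only Lemmas 10 and 11, so we may rely on it throughout.

**Approximation Guarantee.** Call a record *regular* if, at the end of each stage $j$ of each call to MASK, every $e\in A$ satisfies $\hat f(e\mid H)\le w_j$. The corresponding bound for $j=0$ always holds, since $w_0\ge n^2$.

**Lemma 5.** *A record is regular with probability at least $1-n^{-18}/2$.*

*Proof.* Consider a step of stage $j$ that begins with $e\in A$ and $\hat f(e\mid H)>w_j$. Suppose the density stays above $w_j$ after sampling with probability more than $1/2$. Then $m_e([H],y)\ge w_j/2$ by (1), so $sm_e/u\ge\ell^{-3}/4$, and $e$ leaves $A$ with probability at least $\ell^{-3}/5$.

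Whether or not that supposition holds, the two conditions both persist with probability at most $1-\ell^{-3}/5$. Neither can be regained once lost, so they hold at the end of the stage with probability at most $n^{-20}$. A union bound over the at most $IJn$ choices of level, stage and element finishes the proof. ∎

The next two lemmas concern runs that satisfy
$$f(T)\le4(\beta+\pi(T))\qquad\text{for all }T\subseteq Q_0.\tag{3}$$

**Lemma 6.** *Under (3), $\mathbb E|Q_i|\le n/R^i$ for all $i$, and $\mathbb E\pi(H^*)\le\epsilon^2\beta$.*

*Proof.* We use induction on $i$. In one step, an element adds at most $s$ to the expected price of the mask. The values of $s$ at level $i$ sum to at most $101\ell u_i/W$. Hence
$$\mathbb E\pi(H_i)\le\frac{101\ell u_i}{W}\cdot\frac n{R^{i-1}}=\frac{1616R\beta}{\ell^2}\le\frac{\epsilon^2\beta}{\ell},$$
and (3) gives $\mathbb Ef(H_i)\le8\beta$.

A coin shows heads with probability at most $\ell^{-6}+sm_e/u_i$. By (1), the sum of $sm_e$ over $A$ is the expected increase of $f(H)$ in that step. There are $O(\ell^5)$ steps, so
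$$\mathbb E|Q_i|\le O(1/\ell)\,\mathbb E|Q_{i-1}|+8\beta/u_i\le n/R^i .$$
Summing the mask prices over $I\le\ell$ levels gives the second claim. ∎

**Lemma 7.** *Under (3), there are an event $\mathcal E$ of probability $1-O(\epsilon)$ and a random set $Z$, with $\Pr[e\in Z]\le2\epsilon$ for every $e$, such that on $\mathcal E$:*

*(i) $\pi(H^*)\le\epsilon\beta$;*

*(ii) $F(z^*)\ge|z^*|-7\epsilon\beta$;*

*(iii) either $|z^*|\ge2\beta$, or $g_e([H^*]+z^*)\le1+5\epsilon$ for all $e\in Q_0\setminus Z$.*

*Proof.* Call a pass *honest* if $a_e\ge(1-\epsilon)b_e$, and a failure *honest* if $a_e\le(1+\epsilon)b_e$. A dishonest outcome goes against a bias of at least $\epsilon/6$. By Hoeffding's inequality, its probability is at most $e^{-K\epsilon^2/18}\le\ell^{-2}$. Moreover,
$$m_e(x,y)\ge1-2\epsilon\ \text{ for an honest pass},\qquad m_e(x,y)\le1+2\epsilon g_e(x)\ \text{ for an honest failure}.\tag{4}$$
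In this proof we reveal $\xi_i$ after the coins of level $i$.

Let $y^i$ be the rates tested at level $i$. Then $|y^{i+1}|$ is at most $|y^i|/2+q_{i+1}|A_{i+1}|$ plus $R$ times the passing mass of level $i$. By Lemma 6,
$$\mathbb E\sum_{i\le i^*}|y^i|\le2\sum_iq_i\,\mathbb E|Q_{i-1}|+4R\beta\le5R\beta .$$
Define the *waste* as the sum of $v^i_e$ over all $i\le i^*$ and all $e$ that do not pass honestly at level $i$. The event $i\le i^*$ is determined before level $i$ is tested, and that level's expected waste is at most $(2\delta+\ell^{-2})|y^i|\le3\delta|y^i|$. The expected waste is thus at most $15\epsilon^2\beta$.

Let $\mathcal E$ be the event that the record is regular, $Q_L=\emptyset$, and both $\pi(H^*)$ and the waste are at most $\epsilon\beta$. Lemmas 5 and 6 and Markov's inequality give $\Pr[\mathcal E]=1-O(\epsilon)$. Part (i) is immediate.

For (ii), add the increments of $z^*$ in order. At level $i$, the current sum is at most $x$ and the increment is at most $y^i$. By (1) and (4), each unit of honestly passing mass contributes at least $1-2\epsilon$. So $F(z^*)\ge(1-2\epsilon)(|z^*|-\epsilon\beta)$. Since $|z^*|\le3\beta$, part (ii) follows.

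For (iii), let $h=\lceil\log_2(W/\epsilon)\rceil$. Put $e$ in $Z$ if it has a dishonest outcome, or if it fails $p$ times with fewer than $h$ of these failures at levels where $\xi_i=1$. The first event has probability at most $I\ell^{-2}\le\epsilon$. The bits $\xi_i$ at the successive failures of $e$ are independent with mean $\delta$. The expected wait for $h$ ones is $h/\delta$, so the second event has probability at most $h/(\delta p)\le\epsilon$.

Now suppose that $\mathcal E$ holds and $|z^*|<2\beta$. Then the total passing mass is below $2\beta$, and $z^*$ is the final $z$. Every $e\in Q_0$ is released by level $L$. If $e$ failed fewer than $p$ times, it would pass at one of the last $p$ levels, with rate at least
$$q_{I-p+1}(2R)^{-p}\ge\beta n/\ell\ge2\beta,$$
which is impossible. So each $e\in Q_0\setminus Z$ has at least $h$ honest failures at levels with $\xi_i=1$.

At such a level, all of $y$ is added to $z$. By (1) and (4), $g_e$ drops from its current value $g$ to at most $1+2\epsilon g$. It is at most $W$ on release and never increases. Its final value is therefore at most $1/(1-2\epsilon)+2^{-h}W\le1+5\epsilon$. ∎

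**Theorem 8.** *The reported solution satisfies parts (a) and (b) of Theorem 4, with $C\epsilon$ in place of $\epsilon$ for an absolute constant $C$.*

*Proof.* It suffices to consider a set $O$ that maximizes the claimed lower bound. We may assume that the bound is positive. Let $\Gamma=f(O)/2$ in (a), and let $\Gamma=f(O)/\lambda-c(O)$ in (b). Consider the run with $\beta\le\Gamma\le(1+\epsilon)\beta$.

In both cases $\Gamma\ge\epsilon f(O)$, so every $o\in O$ has $f(o)\le3\beta/\epsilon$. Hence the elements of $O\setminus Q_0$ have density below $1$. For small $\epsilon$, the choice of $O$ gives $f(T)\le3\Gamma+3c(T)$ whenever $|T|\le k$. Splitting an arbitrary $T$ into at most $1+|T|/k$ such sets proves (3).

Fix a record in $\mathcal E$, so that $k'\ge(1-\epsilon)k$. Let $\chi=\sum_ec_ez^*_e/\pi_e$, and note that $|z^*|=\tau\sigma+\lambda\chi$. The expected value of $f$ on $H^*$ plus $r$ draws is concave in $r$. A Poisson number of draws with mean $k'$ produces $P(\theta z^*)$. By Jensen's inequality, the candidate's expected objective value is
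$$\mathrm{val}\ge F([H^*]+\theta z^*)-\theta\chi-\epsilon\beta .$$
Let $\mathrm{loss}=f(O)-f(O\setminus Z)$. We claim that
$$\mathrm{val}\ge\Gamma-O(\epsilon)f(O)-\mathrm{loss}.\tag{5}$$

- Suppose $\theta<1$. By (1) and Lemma 7(ii), $F(\theta z^*)\ge\theta F(z^*)\ge\tau k'+\theta\chi-7\epsilon\beta$. Thus $\mathrm{val}\ge(1-9\epsilon)\beta$.
- Suppose $\theta=1$ and $|z^*|\ge2\beta$. Then $\mathrm{val}\ge(1-1/\lambda)|z^*|-8\epsilon\beta\ge(1-8\epsilon)\beta$.
- Otherwise, put $F^*=F([H^*]+z^*)$. Lemma 7(iii) gives
$$F^*\ge f(O\setminus Z)-(1+5\epsilon)\pi(O)\ge f(O)-\Gamma-\lambda c(O)-5\epsilon f(O)-\mathrm{loss},$$
because $\pi(O)\le\Gamma+\lambda c(O)\le f(O)$. In (a), $\chi=0$ and (5) follows. In (b), $\chi\le|z^*|/\lambda\le(F^*+7\epsilon\beta)/\lambda$, so $\mathrm{val}\ge(1-1/\lambda)F^*-8\epsilon\beta$. Now (5) follows from $f(O)-\lambda c(O)=\lambda\Gamma$ and $(\lambda-1)^2=\lambda$.

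Order $O$, and charge each element of $O\cap Z$ its marginal value over its predecessors. These charges bound the loss, so $\mathbb E[\mathrm{loss}]\le2\epsilon f(O)$. The reported solution is at least as good as the candidate, and its value is never negative. Taking expectations in (5) gives $\Gamma-O(\epsilon)f(O)$. The hidden constant does not depend on $C$, so we may take $C$ to exceed it. ∎

**Query Complexity.** In Lemmas 9–11, let $x=[H]+z$ and $\bar x=[\bar H]+\bar z$, where $H\subseteq\bar H$ and $z\le\bar z$, and let $y\le\bar y$. Everything is supported on at most $n$ elements. Write $m_e=m_e(x,y)$ and $\bar m_e=m_e(\bar x,\bar y)$, so that $\bar m_e\le m_e$.

**Lemma 9** (Conservation).
$$\sum_ey_e(m_e-\bar m_e)+\big[F(\bar x+\bar y)-F(x+y)\big]=\big[F(\bar x)-F(x)\big]+\sum_e(\bar y_e-y_e)\bar m_e .$$

*Proof.* Subtract the identity in (1) for $(\bar x,\bar y)$ from the identity for $(x,y)$. ∎

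The bracket on the left is nonnegative because $f$ is monotone. A small perturbation therefore has a small total effect on the $m_e$, however many elements it touches. We next sample from that effect. Let $N$ be the number of elements on which $(z,y)$ and $(\bar z,\bar y)$ differ, and let
$$B=f(\bar H\mid H)+\sum_j(\bar z_j-z_j+\bar y_j-y_j)\,\hat f(j\mid\bar H).$$
If $B=0$, the proof below shows that $m_e=\bar m_e$ whenever $y_e=\bar y_e>0$, and there is nothing to sample.

**Lemma 10.** *After $O(1+N)$ queries, one can perform independent trials of $O(\ell)$ queries each, with the following property. A trial reports at most one element, and it reports each $e$ with $y_e=\bar y_e$ with probability exactly $y_e(m_e-\bar m_e)/B$.*

*Proof.* We first describe a *search*. Its input is a pair $(x^\circ,y^\circ)$, a set $T$, a time $t_0\in[0,1]$, and a number $b$ that always bounds $f(T\mid P(x^\circ))$.

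Start from $P(x^\circ)$, and let each $e$ arrive during $[0,1]$ as a Poisson process of rate $y^\circ_e/\pi_e$. Let $X_t$ be the set at time $t$, which has the law of $P(x^\circ+ty^\circ)$. The function $\varphi(t)=f(T\mid X_t)$ is nonincreasing and takes values in $[0,b]$. Draw $\eta$ uniformly from $[0,b]$. If an arrival after $t_0$ makes $\varphi$ cross $\eta$, report the arriving element. Binary search over the at most $n$ first arrivals finds it with $O(\ell)$ queries.

An arrival of $e$ at a set $X$ lowers $\varphi$ by $f(e\mid X)-f(e\mid X\cup T)$. So $e$ is reported with probability
$$\frac{y^\circ_e}{b}\int_{t_0}^1\mathbb E\big[\hat f(e\mid X_t)-\hat f(e\mid X_t\cup T)\big]\,dt.\tag{6}$$

For $r\in[0,1]$, let $x^r=[\bar H]+z+r(\bar z-z)$ and $y^r=y+r(\bar y-y)$. A trial performs one of the following searches, chosen with probability equal to its weight divided by $B$. The parameter $r$ is uniform.

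| Weight | Pair | $T$ | $b$ | $t_0$ |
|---|---|---|---|---|
| $f(\bar H\mid H)$ | $(x,y)$ | $\bar H$ | $f(\bar H\mid H)$ | $0$ |
| $(\bar z_j-z_j)\hat f(j\mid\bar H)$ | $(x^r,y^r)$ | $\{j\}$ | $f(j\mid\bar H)$ | $0$ |
| $(\bar y_j-y_j)\hat f(j\mid\bar H)$ | $(x^r,y^r)$ | $\{j\}$ | $f(j\mid\bar H)$ | uniform |

Fix $e$ with $y_e=\bar y_e$. By (6), the first row contributes $y_e(m_e-m_e(x^0,y^0))/B$. For the other rows, use
$$-\partial_jg_e(x)=\pi_j^{-1}\,\mathbb E\big[\hat f(e\mid P(x))-\hat f(e\mid P(x)\cup\{j\})\big].$$
A uniform $t_0$ weights time $t$ by $t$, so these rows contribute
$$-\frac{y_e}B\int_0^1\!\!\int_0^1\sum_j\big(\bar z_j-z_j+t(\bar y_j-y_j)\big)\,\partial_jg_e(x^r+ty^r)\,dr\,dt=\frac{y_e}B\big(m_e(x^0,y^0)-\bar m_e\big).$$
Adding the two contributions proves the lemma. ∎

An *$(\alpha,w)$-rate* for $e$ is a known constant of at least $\alpha$, plus a known multiple in $[0,1]$ of a quantity $m_e([H^\circ]+z^\circ,y^\circ)$ with $\hat f(e\mid H^\circ)\le w$.

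**Lemma 11.** *Suppose that both sides of all odds below are $(\alpha,w)$-rates.*

*(i) A coin can be tossed exactly with $O(1+w/\alpha)$ expected queries.*

*(ii) Suppose that some elements with $y_e=\bar y_e\ge\gamma$ hold independent coins. On one side of their odds, replace $m_e$ by $\bar m_e$ or conversely, and let $\Delta_e$ be the absolute change in that side. The coins can be converted into independent coins with the new odds using*
$$O\Big(1+N+\ell^2\Big(1+\frac w\alpha\Big)\frac B{\alpha\gamma}\Big)$$
*expected queries. The coin of $e$ changes with probability at most $\Delta_e/(a_e+b_e)$, where $a_e:b_e$ may be either its old or its new odds.*

*Proof.* (i) To simulate a Poisson process of rate $m_e([H^\circ]+z^\circ,y^\circ)$, generate points at rate $\hat f(e\mid H^\circ)$. For each point, draw a uniform $t$ and a set $X=P([H^\circ]+z^\circ+ty^\circ)$, and keep the point with probability $f(e\mid X)/f(e\mid H^\circ)$. By thinning and superposition, we can simulate any $(\alpha,w)$-rate with $O(1)$ initial queries and $O(w)$ expected queries per unit time.

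To toss a coin with odds $a:b$, run processes of rates $a$ and $b$ and see which has the first point. The expected duration is at most $1/\alpha$.

(ii) By symmetry, suppose that the heads side moves between $a$ and $a+\Delta$, while the tails side is $b$.

- If the side increases, set the coin to heads with probability $\Delta/(\Delta+a+b)$. Tails then has probability $b/(a+\Delta+b)$.
- If the side decreases and the coin shows heads, toss it again with odds $a:b$ with probability $\Delta/(\Delta+a)$. Heads then has probability
$$\frac{a+\Delta\cdot a/(a+b)}{a+\Delta+b}=\frac a{a+b}.$$

In each case the coin can change in only one direction. It therefore changes with probability
$$\frac{b\Delta}{(a+b)(a+\Delta+b)}\le\frac\Delta{a+\Delta+b}.$$

It remains to generate independent events of probability $\Delta_e/(\Delta_e+\rho_e)$, where $\rho_e\in\{a,a+b\}$. Each is the event that a Poisson process of rate $\Delta_e$ has a point before one of rate $\rho_e$. Split off from the latter a component of rate $\alpha$, and draw its first point $E_e$. This needs no queries, and $\mathbb E\max_eE_e\le(1+\ell)/\alpha$.

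Write $\Delta_e=\zeta(m_e-\bar m_e)$ with $\zeta\in[0,1]$ known. On $[0,\max_eE_e]$, perform the trials of Lemma 10 at Poisson rate $B/\gamma$. Keep a report of a coin-holding element $e$ with probability $\zeta\gamma/y_e$. By Poisson splitting, the kept reports form independent processes of rates $\Delta_e$. In particular, $\sum_e\Delta_e\le B/\gamma$. The trials use $O(\ell^2B/(\alpha\gamma))$ expected queries.

If $e$ has no kept report before $E_e$, its event does not occur and it needs no further queries. Otherwise, simulate the rest of its rate-$\rho_e$ process up to $E_e$, and decide the event. Together with a possible new toss, this costs $O((1+w/\alpha)\Delta_e/\alpha)$ queries in expectation. Summing over $e$ gives the bound. ∎

We now bound the difference between the two records in one update. For a step of MASK with parameter $u$, define
$$\Psi=|A\triangle A'|+\frac{2f(H\cup H')-f(H)-f(H')}u .$$
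Always $\Psi\le n^3$. Let $\Psi_i$ be its value at the end of the $i$-th call.

**Lemma 12.** *Throughout the $i$-th call to MASK, $\mathbb E\Psi\le4^i$.*

*Proof.* Condition on both records before a step. By Lemma 11, the two coins of a common element differ with probability at most $(s/u)(m_e+m'_e-2\bar m_e)$. The union of the two samples has the law of $P(\bar y)$.

For $e\in A\triangle A'$, let $\kappa_e$ be $sm_e/u$ or $sm'_e/u$, according to which set contains $e$. Then $s\bar m_e/u\le\kappa_e$. Apply Lemma 9 to each record, add the two identities, and divide by $u$. This shows that the expected number of newly differing elements, plus the expected increase in the second term of $\Psi$, is at most $\sum_{e\in A\triangle A'}\kappa_e$.

An element of $A\triangle A'$ stays there with probability at most $1/(1+\kappa_e)$. The expected increase of $\Psi$ is thus at most
$$\sum_{e\in A\triangle A'}\Big(\kappa_e+\frac1{1+\kappa_e}-1\Big)=\sum_{e\in A\triangle A'}\frac{\kappa_e^2}{1+\kappa_e}.$$
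If both records are regular, then $\kappa_e\le\ell^{-3}$, and in any case $\kappa_e\le n^2$. By Lemma 5, one step multiplies $\mathbb E\Psi$ by at most $1+\ell^{-6}$ and adds at most $n^{-15}$. There are $O(\ell^5)$ steps, so
$$\mathbb E\Psi\le2\,\mathbb E|Q_{i-1}\triangle Q'_{i-1}|+1 .$$
Finally, $|Q_0\triangle Q'_0|=1$ and $|Q_i\triangle Q'_i|\le|Q_{i-1}\triangle Q'_{i-1}|+\Psi_i$. Induction gives $\mathbb E|Q_i\triangle Q'_i|\le4^i$ and the lemma. ∎

For the steps in line 4 of CONSTRUCT, let $D=\{e:y_e\ne y'_e\}$ and define
$$d=2F(\bar x)-F(x)-F(x')+|2\bar z-z-z'|,\qquad Y=\sum_{e\in D}\bar y_e\big(1+g_e(\bar x)\big),\qquad \Phi=\frac d\delta+Y .$$
Let $D_i$ and $\Phi_i$ be the values when the coins of level $i$ are tossed. Let $\omega$ be the maximum of $1$, all $\hat f(e\mid H_i)$ with $e\in A_i$, and all $\hat f(e\mid H'_i)$ with $e\in A'_i$. Put $\Lambda=11K/\epsilon^3$.

**Lemma 13.** *Conditioned on the bits $\xi_j$ and on all calls to MASK in both records,*
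$$\mathbb E[\Phi_i/q_i]\le\ell^2\omega\Lambda^i\sum_{j\le i}\Psi_j .$$

*Proof.* We follow $\Phi$ through level $i$.

*Release.* By (2), adding the new masks increases $d$ by at most $2f(H_i\cup H'_i)-f(H_i)-f(H'_i)$. Elements of $A_i\cap A'_i$ receive equal rates. Each element of $A_i\triangle A'_i$ adds at most $q_i(1+\omega)$ to $Y$. Since $u_i/\delta\le\ell^2q_i$, the potential grows by at most $\ell^2\omega q_i\Psi_i$.

*Tests.* Condition on everything before the coins. For a common element $e$, let $\Delta_e$ be the sum of the four changes made to the sides of its odds. Apply Lemma 9 to both records, once with $y$ and once with $\delta y$. Dropping the nonnegative bracket on the left gives
$$\sum_{e\text{ common}}y_e\Delta_e\le(d+Y)+(d/\delta+Y)\le2\Phi .$$
Let $\nu_e=1+g_e(\bar x+\delta\bar y)$. During all four changes, the tails side is at least $1+\epsilon m_e(\bar x,\delta\bar y)\ge\epsilon\nu_e$. By Lemma 11, the outcome of the test of $e$ differs between the records with probability at most $K\Delta_e/(\epsilon\nu_e)$.

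Let $D^+$ consist of $D$ and the common elements whose outcomes differ, and let $M=\sum_{e\in D^+}\bar y_e\nu_e$. Then
$$\mathbb EM\le Y+2K\Phi/\epsilon\le3K\Phi/\epsilon .$$

*Increments.* Write $v=v^i$, $v'=v'^i$ and $\bar v=v\vee v'$, so that $\bar v\ge\delta\bar y$. Equal positive rates imply equal failure counts. Hence, outside $D^+$, the two records have the same increments and the same next rates. The new value of $Y$ is therefore at most $RM$.

By (2), $F(\bar x+v)-F(x+v)\le F(\bar x)-F(x)$. Now raise $v$ to $\bar v$ in two moves. The first, to $v\vee\delta\bar y$, changes only coordinates in $D$ and increases $F(\bar x+\cdot)$ by at most $\delta Y$. The second changes only coordinates in $D^+$ and increases it by at most $\sum_{e\in D^+}\bar y_e\,g_e(\bar x+\delta\bar y)$.

The same bounds hold for $v'$, and the norm in $d$ grows by at most $\sum_{e\in D^+}\bar y_e$. So $d$ grows by at most $2\delta Y+2M$. The new potential is at most $2\Phi+3M/\delta$, whose expectation is at most $11K\Phi/(\epsilon\delta)=\Lambda R\Phi$.

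Since $q_i=Rq_{i-1}$, we obtain
$$\mathbb E[\Phi_i/q_i]\le\Lambda\,\mathbb E[\Phi_{i-1}/q_{i-1}]+\ell^2\omega\Psi_i .$$
The potential starts at zero, and the lemma follows. ∎

**Theorem 14.** *The expected query complexity of each update, over all runs, is $n^{O(\log\log\log n/\log\log n)}$.*

*Proof.* Fix an affected run. Consider first a step of MASK, and let $w$ be the largest density of an element of $A$ given $H$, or of $A'$ given $H'$. Lemma 11 applies with
$$\alpha=\ell^{-6}u/s,\qquad\gamma=s,\qquad N\le\Psi,\qquad B\le(u+sw)\Psi .$$
At most $\Psi$ coins are tossed afresh. The step therefore costs at most $\ell^{O(1)}(1+sw/u)^2(1+\Psi)$ expected queries. We have $sw/u\le1$ if both records are regular, and $sw/u\le n^2$ always. By Lemmas 5 and 12, all calls to MASK together cost $\ell^{O(1)}4^I$.

At level $i$ of line 4, every positive rate is at least $q_i(2R)^{-p}$, so $|D_i|\le(2R)^p\Phi_i/q_i$. At most $K|D_i|$ coins are tossed afresh. We also make $4K$ calls to Lemma 11(ii), with
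$$\alpha=\epsilon,\qquad w=\omega,\qquad\gamma=\delta q_i(2R)^{-p},\qquad N\le\sum_{j\le i}|D_j|,\qquad B\le\sum_{j\le i}u_j\Psi_j+\omega\Phi_i .$$
The bound on $N$ holds because an element whose increments differ at level $j$ lies in $D_j\cup D_{j+1}$. The bound on $B$ holds because $f(\bar H\mid H)\le\sum_{j\le i}f(H'_j\mid H_j)$, and because every element counted by $N$ has been released in at least one record.

By Lemma 13, the conditional expected cost of all these levels is at most
$$\ell^{O(1)}(2R)^p\Lambda^I\,\omega^3\Big(1+\sum_j\Psi_j\Big).$$
Here $\omega\le W$ if both records are regular, and $\omega\le n^2$ always. By Lemmas 5 and 12, the expectation is at most $\ell^{O(1)}(2R)^p(4\Lambda)^I$.

Finally, $p\log(2R)=O(\sqrt\ell\log\ell)$ and $I\log(4\Lambda)=O(\ell\log\log\ell/\log\ell)$. One singleton query identifies the $\ell^{O(1)}$ affected runs, and each needs one more query for its candidate. ∎

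**History Independence.** The last lemma plays the role that the uniform invariant plays in Banihashem et al. (2024; 2026a).

**Lemma 15.** *After any fixed update sequence, the record of each stored run has the law of CONSTRUCT$(Q_0)$, and the runs are independent. Consequently, the algorithm is history independent.*

*Proof.* We use induction on the updates. Suppose that the old record has the stated law. The bits $\xi_i$ of the new record have the correct law, whether kept or newly drawn.

Consider one step, and condition on both records before it. The new prefix was computed from the old prefix and fresh randomness. So the old coins and sample of this step still have the independent laws prescribed by the old prefix.

By Lemma 11, the new coins are independent and have the odds prescribed by the new prefix. In a step of MASK, a common element has the same sampling probability in both records. The new sample thus has law $P(y')$ and is independent of the coins. This conditional law depends only on the new prefix, and it is the law used by CONSTRUCT. Hence the new record has the law of CONSTRUCT$(Q'_0)$.

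Different runs use independent randomness, and each candidate is drawn from a law determined by its run's current record. The active set $V_t$ determines which runs are stored and their sets $Q_0$. It therefore determines the law of the whole state. ∎

## Impact Statement

This is a theoretical study of honoring deletion requests in subset selection. Its guarantee covers one inspection of the retained state. It does not protect against an observer who saved earlier outputs.
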